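# Infeasibility Detection in the Alternating Direction Method of Multipliers with Time-Varying Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating direction method of multipliers (ADMM) for convex quadratic programs (QPs) with linear equalities and simple bounds. The right-hand side and the linear cost may change at every iteration, while the matrices, bounds and step size are fixed. For constant data, infeasibility shows in the divergence of the multipliers and in their alignment with the residual. We determine what these two signals certify when the data vary. For bounded data we show that: (i) the largest norm reached by the iterates is, up to constants, the largest product of the length of a time window and the distance from solvability of the QP averaged over that window; (ii) if the reduced Hessian is positive definite, only the range-space multipliers can diverge; and (iii) if, in addition, every QP is feasible and the data move by at most $\epsilon$ per iteration, the tracking error is eventually $O(\sqrt\epsilon)$. The last bound needs no constraint qualification, and its exponent is sharp. Finally, we find the exact tolerance up to which an angle test never rejects a feasible QP, over all bounds, data histories and initial points. It depends only on the equality constraint matrix.

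## I. Introduction

We consider a sequence of QPs

$$\min_y\ \tfrac12 y^TQy+q_k^Ty\quad\text{s.t.}\quad Ay=b_k,\ \ y\in\mathcal Y,\qquad k=1,2,\dots\tag{1}$$

Here $Q\succeq0$, $A\in\mathbb R^{m\times n}$ with $m<n$, and $\mathcal Y=[y^{\min},y^{\max}]$ is a box whose bounds may be infinite. ADMM performs one iteration on the $k$th QP and passes its iterates to the next. Repeating the data covers the case of several iterations per QP. This is how a warm-started solver runs in linear model predictive control (MPC), where $b_k$ contains the measured state.

For constant data, Eckstein and Bertsekas [2] proved that the iterates are unbounded when there is no KKT point. Raghunathan and Di Cairano [1] described this divergence for (1) when the reduced Hessian is positive definite. Only the range-space multipliers diverge, and they align with the residual. The termination rule of [1] rests on this alignment. Certificates and rates for wider problem classes appear in [3]–[6]. All these works hold the data fixed.

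In the MPC example of [1], however, the QP changes from feasible to infeasible as the state evolves. This raises a question: *if the data change under the algorithm, the infeasibility of which problem do divergence and alignment detect?*

We show that the two signals have different answers. Divergence detects the infeasibility of *averages* of past QPs, and Theorem 1 gives its size up to constants. This holds for every $Q\succeq0$ and requires no continuity of the data. Alignment, once the residual is projected on the range space, detects infeasibility of the *current* QP, provided the tolerance does not exceed a sharp threshold (Theorem 4). We also show that the divergence remains confined as in [1] (Theorem 2), and we derive sharp tracking rates (Theorem 3).

Earlier tracking results require more. Simonetto [7] assumes that fixed points exist and drift slowly, together with a boundedness or contraction hypothesis. Zhang, Dall'Anese and Hong [8] modify the iteration and assume bounded optimal multipliers. For (1), fixed points may be absent, and they may jump under arbitrarily small changes of $b_k$.

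The closest relatives of Theorem 1 concern queues. Sharifnassab, Tsitsiklis and Golestani [9] bound the deviation of Max-Weight queues from a fluid solution by the cumulative fluctuation of arrivals about a fixed rate. Stability at critical load is studied in [10]. Our bound is two-sided, uses no reference rate, and concerns an iteration that need not be a gradient method.

Section II collects background, and Section III states the algorithm. Section IV characterizes divergence, Section V treats tracking, and Section VI treats termination. Section VII concludes.

*Notation:* $\|\cdot\|$ is the 2-norm, $\mathbb P_{\mathcal X}$ is the projection on a closed convex set $\mathcal X$, and $\mathcal N_{\mathcal Y}(w)$ is the normal cone. The letter $K$ denotes constants that depend only on $A$, $Q$, $\mathcal Y$ and the step size $\beta$. Its value may change from line to line.

## II. Background

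Assumptions 1 and 2 hold throughout. Assumption 3 is used only where stated.

*Assumption 1:* $y_i^{\min}<y_i^{\max}$ for all $i$.

*Assumption 2:* $A$ has full row rank.

*Assumption 3:* $Q$ is positive definite on the null space of $A$.

### A. Range and Null Spaces

Let $R$ and $Z$ be orthonormal bases of the range of $A^T$ and of the null space of $A$. Put $\Pi=RR^T$ and $H=Z^TQZ$. Then $Ay=b$ is equivalent to $\Pi y=R(AR)^{-1}b$.

### B. Polyhedra and Nonexpansive Maps

We use three known facts.

**(F1)** [14] For each matrix $G$ there is $\kappa$ such that every solvable system $Gx\le h$ has a solution with $\|x\|\le\kappa\|h\|$.

**(F2)** [15] Fix $F,f$ and consider $\min\{f^T\alpha:F^T\alpha=z,\ \alpha\ge0\}$. There is $\kappa$ with the following property. If $\alpha$ is optimal for $z$ and the program for $z'$ has a solution, then it has one with $\|\alpha'-\alpha\|_1\le\kappa\|z'-z\|$.

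**(F3)** [16], [17] If $2T-I$ is nonexpansive on $\mathbb R^n$, the closure of the range of $I-T$ is convex. For every $v$, the differences $T^k(v)-T^{k+1}(v)$ converge to its element of least norm.

### C. Products of Firmly Nonexpansive Matrices

Let $\mathcal J$ be a finite set of matrices with $\|2J-I\|\le1$, or equivalently,

$$\|Jx\|^2+\|x-Jx\|^2\le\|x\|^2\quad\text{for all }x.\tag{2}$$

The first lemma belongs to the theory of paracontracting matrices [12]; see also [11], [13]. We include a proof.

**Lemma 1.** *There is $\Gamma$ such that $\sum_{k\ge1}\|x_k-x_{k-1}\|\le\Gamma\|x_0\|$ whenever $x_k=J_kx_{k-1}$ with $J_k\in\operatorname{conv}\mathcal J$.*

*Proof:* First let $J_k\in\mathcal J$, and use induction on $s=|\mathcal J|$. Let $\Gamma'$ serve for all proper subsets of $\mathcal J$, with value $0$ for the empty set. For $\mathcal I\subseteq\mathcal J$, let $U_{\mathcal I}$ be the space of common fixed vectors, with $U_\emptyset=\mathbb R^n$. Choose $\kappa\ge1$ such that, for all nonempty $\mathcal I$,

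$$\operatorname{dist}(x,U_{\mathcal I})\le\kappa\max_{J\in\mathcal I}\|x-Jx\|.$$

Cut the sequence into blocks, ending a block as soon as it has used every matrix. Consider a block that starts at $x_0$. Subtracting a vector of $U_{\mathcal J}$ changes no step, so we may assume $\|x_0\|=\operatorname{dist}(x_0,U_{\mathcal J})$. The steps in the block have total length at most $(\Gamma'+1)\|x_0\|$.

Suppose the block is complete and ends at $x_l$. Put $\eta^2=\|x_0\|^2-\|x_l\|^2$. By (2), each step has length at most $\eta$. Let $\mathcal I_k=\{J_1,\dots,J_k\}$ and $a_k=\operatorname{dist}(x_k,U_{\mathcal I_k})$, so that $a_0=0$ and $a_k\le\operatorname{dist}(x_{k-1},U_{\mathcal I_k})$.

If $\mathcal I_k=\mathcal I_{k-1}$, then $a_k\le a_{k-1}$. Otherwise $a_k\le\kappa\max(a_{k-1},\eta)$, because $\|x_{k-1}-Jx_{k-1}\|\le a_{k-1}$ for $J\in\mathcal I_{k-1}$. The second case occurs $s$ times. Hence

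$$a_l^2\le\kappa^{2s}\eta^2\le\kappa^{2s}(\|x_0\|^2-a_l^2).$$

Each complete block thus reduces the distance to $U_{\mathcal J}$ by a fixed factor less than one. Summing a geometric series gives $\Gamma$.

For $J_k\in\operatorname{conv}\mathcal J$, draw independent random matrices from $\mathcal J$ with means $J_k$. The resulting random sequence has mean $x_k$, and Jensen's inequality gives the same bound. ∎

The transposed matrices also satisfy (2). We take $\Gamma$ large enough for both families.

**Lemma 2.** *Let $J_k\in\operatorname{conv}\mathcal J$.*

*(i) If $x_k=J_kx_{k-1}+(I-J_k)\pi_k$ for $1\le k\le N$, then $\|x_N\|\le\|x_0\|+\Gamma\max_k\|\pi_k\|$.*

*(ii) Let $x_k=J_kx_{k-1}+e_k$ for $2\le k\le\ell$, and put $\eta=\sum_k\|e_k\|$. If every sum of consecutive terms of $x_1,\dots,x_\ell$ has norm at most $L$, then*

$$\sum_{k=1}^\ell\|x_k\|^2\le L\big((\Gamma+1)\|x_1\|+(\Gamma+2)\eta\big),\tag{3}$$

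$$\|x_\ell\|\le2\eta+4(2\Gamma+3)L/\ell.\tag{4}$$

*Proof:* For (i), take a unit vector $z_N$ and set $z_{k-1}=J_k^Tz_k$. Then

$$z_N^Tx_N=z_0^Tx_0+\sum_k(z_k-z_{k-1})^T\pi_k,$$

and Lemma 1 applies to the sequence $z_N,\dots,z_0$.

For (ii), superposition and Lemma 1 give $\sum_k\|x_k-x_{k-1}\|\le\Gamma\|x_1\|+(\Gamma+1)\eta$. Also $\|x_\ell\|\le\|x_i\|+\eta$ for every $i$. Summation by parts gives

$$\sum_k\|x_k\|^2\le L\Big(\|x_\ell\|+\sum_k\|x_k-x_{k-1}\|\Big),$$

which proves (3).

For (4) we may assume $\|x_\ell\|>2\eta$, so that $\|x_i\|\ge\|x_\ell\|/2>\eta$ for all $i$. Put $\sigma_i=\sum_{k\ge i}\|x_k\|^2$ and $G=(2\Gamma+3)L$. Applying (3) from index $i$ gives $\sigma_i\le G\|x_i\|$. Hence $\sigma_1\le G^2$ and $\sigma_{i+1}\le\sigma_i-\sigma_i^2/G^2$, which imply $\sigma_i\le G^2/i$. On the other hand, $\sigma_i\ge(\ell-i+1)\|x_\ell\|^2/4$. Taking $i=\lceil\ell/2\rceil$ gives $\|x_\ell\|\le4G/\ell$. ∎

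## III. ADMM Algorithm

We use the splitting of [1] with step size $\beta>0$:

$$\begin{aligned}
y^k&=\arg\min_{Ay=b_k}\ \tfrac12y^TQy+q_k^Ty+\tfrac\beta2\|y-w^{k-1}-\lambda^{k-1}\|^2,\\
w^k&=\mathbb P_{\mathcal Y}(y^k-\lambda^{k-1}),\\
\lambda^k&=\lambda^{k-1}+w^k-y^k.
\end{aligned}\tag{5}$$

Every iteration gives $w^k\in\mathcal Y$ and $-\lambda^k\in\mathcal N_{\mathcal Y}(w^k)$. We require the same of the initial point, as holds when $w^0\in\mathcal Y$ and $\lambda^0=0$.

The first step of (5) equals $y^k=M(w^{k-1}+\lambda^{k-1})+d_k$, where $d_k=d(b_k,q_k)$ and

$$M=Z(I+H/\beta)^{-1}Z^T,\qquad d(b,q)=(I-MQ/\beta)R(AR)^{-1}b-Mq/\beta.$$

The map $d$ is linear and onto, and $\Pi d(b,q)=R(AR)^{-1}b$. We call $d_k$ the *data* of the $k$th QP. With $v^k=w^k-\lambda^k$ we have $w^k=\mathbb P_{\mathcal Y}(v^k)$ and

$$v^k=T(v^{k-1})+d_k,\qquad T=\tfrac12\big(I+(2M-I)(2\mathbb P_{\mathcal Y}-I)\big).\tag{6}$$

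The iterates of (5) are bounded if and only if $\{v^k\}$ is bounded. Let $\mathcal D$ be the range of $I-T$.

**Lemma 3.** *The following hold.*

*(i) There is a finite set $\mathcal J$ satisfying (2) such that, for all $v,v'$, $T(v)-T(v')=J(v-v')$ for some $J\in\operatorname{conv}\mathcal J$.*

*(ii) $\mathcal D$ is a polyhedron. Each $t\in\mathcal D$ equals $\pi-T(\pi)$ for some $\pi$ with $\|\pi\|\le K(1+\|t\|)$.*

*(iii) $d(b,q)\in\mathcal D$ if and only if the QP with data $(b,q)$ has a solution.*

*(iv) Under Assumption 3, $\operatorname{dist}(d(b,q),\mathcal D)$ is the distance between $\{y:Ay=b\}$ and $\mathcal Y$. The solution is a Lipschitz function $W$ on $\mathcal D$, and $\mathbb P_{\mathcal Y}(v)=W(v-T(v))$ for all $v$.*

*Proof:* The map $2\mathbb P_{\mathcal Y}-I$ acts coordinatewise with slopes in $[-1,1]$, and $\|2M-I\|\le1$. Thus (i) holds with the matrices $\frac12(I+(2M-I)\Sigma)$, where $\Sigma$ is diagonal with entries $\pm1$.

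The map $T$ is affine on each of finitely many polyhedra covering $\mathbb R^n$. So $\mathcal D$ is a finite union of polyhedra. It is convex by (F3), and hence a polyhedron. Applying (F1) on each piece gives $\pi$, which proves (ii).

Put $w=\mathbb P_{\mathcal Y}(v)$ and $\lambda=w-v$. Then

$$v-T(v)=w-M(w+\lambda).\tag{7}$$

This equals $d(b,q)$ exactly when the first step of (5) returns $w$, that is, when $Aw=b$ and $Z^T(Qw+q-\beta\lambda)=0$. Together with $-\lambda\in\mathcal N_{\mathcal Y}(w)$, these are the KKT conditions. They characterize solutions because the constraints are polyhedral. This proves (iii).

Under Assumption 3 every feasible QP has exactly one solution. Hence $\mathcal D=\{d:\Pi d\in\Pi\mathcal Y\}$, which gives the distance formula. The graph of $W$ is $\{(v-T(v),\mathbb P_{\mathcal Y}(v)):v\in\mathbb R^n\}$, a finite union of polyhedra. So $W$ is affine on finitely many closed pieces covering the convex set $\mathcal D$, and it is Lipschitz. ∎

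## IV. Divergence of the Iterates

Define $D_N=\max_{k\le N}\|d_k\|$ and the *deficit*

$$B_N=\max_{0\le j<l\le N}\ (l-j)\operatorname{dist}\Big(\frac1{l-j}\sum_{k=j+1}^ld_k,\ \mathcal D\Big).\tag{8}$$

Since $d$ is linear, the distance in (8) measures how far the QP with averaged $b$ and $q$ is from having a solution. Under Assumption 3 it is the Euclidean gap between the averaged equalities and the box. For constant data with gap $\delta$, we have $B_N=N\delta$.

Each window in (8) may be close to a different solvable QP. The next lemma shows that one sequence of solvable QPs serves all windows at once.

**Lemma 4.** *For any $d_1,\dots,d_N$ there are $t_1,\dots,t_N\in\mathcal D$ such that the sums $E_k=\sum_{i\le k}(d_i-t_i)$ satisfy $\max_k\|E_k\|\le KB_N$.*

*Proof:* The case $\mathcal D=\mathbb R^n$ is trivial. Otherwise write $\mathcal D=\{d:Fd\le f\}$, where $F$ has rows of unit norm. Let $\mu$ be the minimum of $\max_k\|E_k\|$ over $t_i\in\mathcal D$, which is attained by coercivity.

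We have $\max_k\|E_k\|=\max\{\sum_k\zeta_k^TE_k:\sum_k\|\zeta_k\|\le1\}$. Apply the minimax theorem and put $z_i=\sum_{k\ge i}\zeta_k$. This gives vectors $z_i$ with $z_{N+1}=0$ and $\sum_i\|z_i-z_{i+1}\|\le1$ such that

$$\mu=\sum_{i=1}^N\Big(z_i^Td_i-\sup_{t\in\mathcal D}z_i^Tt\Big).$$

Each supremum is finite and equals the value of the linear program in (F2) for $z=z_i$. Start from $\alpha_{N+1}=0$, which is optimal for $z=0$, and apply (F2) backwards in $i$. We obtain optimal solutions $\alpha_i\ge0$ with

$$\sum_i\|\alpha_i-\alpha_{i+1}\|_1\le K,\qquad \mu=\sum_i\alpha_i^T(Fd_i-f).$$

Now run Lindley's queueing recursion componentwise: $e_0=0$ and $e_i=\max(0,\,e_{i-1}+Fd_i-f)$. Each entry of $e_i$ is zero or the sum, over a window, of an entry of $Fd_k-f$. Since the rows of $F$ have unit norm, all entries lie in $[0,B_N]$. Therefore

$$\mu\le\sum_i\alpha_i^T(e_i-e_{i-1})=\sum_i(\alpha_i-\alpha_{i+1})^Te_i\le KB_N.\qquad∎$$

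**Theorem 1.** *For all data sequences, initial points and $N$,*

$$\tfrac12B_N\ \le\ \max_{0\le k\le N}\|v^k\|\ \le\ \|v^0\|+K(1+D_N+B_N).\tag{9}$$

*In particular, for bounded data the ADMM iterates are bounded if and only if $\sup_NB_N<\infty$.*

*Proof:* Put $g_k=v^k-T(v^k)\in\mathcal D$. By (6),

$$\sum_{k=j+1}^l(d_k-g_{k-1})=v^l-v^j.$$

The average of the $g_{k-1}$ lies in $\mathcal D$, which gives the lower bound.

For the upper bound, take $t_k$ and $E_k$ from Lemma 4, with $E_0=0$. Then $d_k=t_k+E_k-E_{k-1}$, so $\|t_k\|\le D_N+KB_N$. By Lemma 3(ii), $t_k=\pi_k-T(\pi_k)$ with $\|\pi_k\|\le K(1+D_N+B_N)$.

Put $x_k=v^k-E_k$. Lemma 3(i) gives $J_k\in\operatorname{conv}\mathcal J$ with

$$x_k=T(v^{k-1})-T(\pi_k)+\pi_k-E_{k-1}=J_kx_{k-1}+(I-J_k)(\pi_k-E_{k-1}).$$

Lemma 2(i) bounds $x_k$, and hence $v^k=x_k+E_k$. ∎

The theorem holds along every data sequence, so it also applies when the data are generated by feedback from the iterates. Its proof uses only Lemma 3(i)–(ii). It therefore extends to (6) with any piecewise affine firmly nonexpansive $T$.

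**Corollary 1.** *Let the data be bounded, and put $X_N=\max_{k\le N}\|v^k\|$.*

*(i) If every QP has a solution, the iterates are bounded.*

*(ii) For periodic data, the iterates are bounded if the QP averaged over one period has a solution. Otherwise $X_N=\Theta(N)$.*

*(iii) Let the $d_k$ be independent and identically distributed, with mean in the interior of $\mathcal D$, and let $d_k\notin\mathcal D$ have positive probability. Then $X_N=\Theta(\log N)$ almost surely.*

*Proof:* In (i), $B_N=0$ by convexity. For (ii), split each window into whole periods and a remainder of bounded length.

For (iii), let $\mathcal D$ contain the ball of radius $a$ about the mean $\bar d$. By Hoeffding's inequality and the Borel–Cantelli lemma, there is $C$ such that, almost surely for large $N$, every window of length $\ell$ in $[1,N]$ has $\|\sum(d_k-\bar d)\|\le C\sqrt{\ell\log N}$. Thus

$$B_N\le\max_{\ell\ge0}\big(C\sqrt{\ell\log N}-a\ell\big)=O(\log N).$$

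Conversely, one inequality defining $\mathcal D$ is violated by a fixed margin with positive probability. Almost surely for large $N$, this happens on a run of order $\log N$ consecutive indices in $[1,N]$. So $B_N$ is at least of order $\log N$. ∎

Thus the iterates can stay bounded although every QP is infeasible. They can also diverge although only one QP in each period is infeasible. We next locate the divergence.

**Theorem 2.** *Suppose Assumption 3 holds. For all data sequences and $k\ge1$,*

$$\|y^k\|+\|w^k\|+\|Z^T\lambda^k\|\le K(1+\|v^0\|+D_k).$$

*Hence, for bounded data, (9) describes the growth of $R^T\lambda^k$ alone.*

*Proof:* Write $T(v^k)-T(v^{k-1})=J_k(v^k-v^{k-1})$. Since $v^k-v^{k-1}=d_k-g_{k-1}$, we have

$$g_k=J_kg_{k-1}+(I-J_k)d_k.\tag{10}$$

Lemma 2(i) gives $\|g_k\|\le\|g_0\|+\Gamma D_k$, and $\|g_0\|\le K(1+\|v^0\|)$. By Lemma 3(iv) and (7),

$$w^k=W(g_k),\qquad y^k=w^{k-1}-g_{k-1}+d_k,\qquad M\lambda^k=w^k-Mw^k-g_k.$$

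The claim follows because $W$ is Lipschitz and $Z^TMZ$ is invertible. ∎

The upper bound in Theorem 1 does not extend to general convex sets.

*Example 1:* Let $\mathcal Y=\{y\in\mathbb R^3:y_1^2+y_2^2\le1\}$, $A=[I_2\ \ 0]$, $Q=I$ and $q_k=0$. For $0<\epsilon\le1/4$ and $\omega=\epsilon^{3/2}$, take $b_k=(1+\epsilon)u_k$ with $u_k=(\cos k\omega,\sin k\omega)$.

A sum of $\ell$ consecutive $b_k$ has norm $(1+\epsilon)|\sin(\ell\omega/2)|/\sin(\omega/2)$. For $\ell\omega>\pi$ this is less than $\ell$. For $\ell\omega\le\pi$, the inequality $\sin x\le x-x^3/7$ on $[0,\pi/2]$ bounds it by $\ell+2\ell\epsilon-(\ell\epsilon)^3/28\le\ell+6$. So $B_N\le6$.

However, $u_k^TA(\lambda^{k-1}-\lambda^k)=u_k^T(b_k-Aw^k)\ge\epsilon$. Summation by parts gives $N\epsilon\le(2+N\omega)\sup_k\|\lambda^k\|$. Hence $\sup_k\|\lambda^k\|\ge\epsilon^{-1/2}$ for every initial point, and no constant $K$ works in (9).

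## V. Tracking by the Primal Iterates

Under Assumption 3, let $w_k^\star=W(\mathbb P_{\mathcal D}(d_k))$. This is the solution of the $k$th QP when that QP is feasible. Otherwise it is the point of $\mathcal Y$ identified in [1] as the limit for constant data. Put $V_{j,k}=\sum_{i=j+1}^k\|d_i-d_{i-1}\|$.

**Theorem 3.** *Suppose Assumption 3 holds and the data are bounded. There is $K'$, depending only on $A,Q,\mathcal Y,\beta$ and on bounds for $\|v^0\|$ and $\sup_k\|d_k\|$, such that*

$$\sum_{k=1}^N\|w^k-w_k^\star\|^2\le K'(1+B_N)(1+V_{1,N}),\tag{11}$$

$$\|w^k-w_k^\star\|\le K'\Big(\frac{1+B_k}{\ell}+V_{k-\ell+1,k}\Big),\qquad1\le\ell\le k.\tag{12}$$

*Without Assumption 3, the same bounds hold for the fixed-point residual $\rho_k=T(v^k)+d_k-v^k$ in place of $w^k-w_k^\star$.*

*Proof:* We have $\rho_k=d_k-g_k$. Equation (10) does not use Assumption 3, and it gives

$$\rho_k=J_k\rho_{k-1}+J_k(d_k-d_{k-1}),\qquad k\ge2.$$

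By (6), also $\rho_k=T(v^k)-T(v^{k-1})$, so consecutive terms telescope. Since $T$ is nonexpansive, Theorem 1 bounds their sums up to index $N$ by $K'(1+B_N)$. Moreover $\|\rho_1\|\le K'$.

Now (3) gives (11) for $\rho_k$. Applying (4) to $\rho_{k-\ell+1},\dots,\rho_k$ gives (12) for $\rho_k$. Finally, under Assumption 3, $g_k\in\mathcal D$ implies

$$\|w^k-w_k^\star\|\le K\|g_k-\mathbb P_{\mathcal D}(d_k)\|\le K\|\rho_k\|.\qquad∎$$

Suppose, in the setting of the theorem, that every QP is feasible, so that $B_N=0$. If $\|d_k-d_{k-1}\|\le\epsilon\le1$, the choice $\ell=\lceil\epsilon^{-1/2}\rceil$ gives error $O(\sqrt\epsilon)$ for all $k\ge\ell$. If instead the data jump arbitrarily but receive $\ell$ iterations each, the error at the end of every sample is $O(1/\ell)$. Neither statement requires strict feasibility or unique multipliers. Both orders are attained.

*Example 2:* Let $\mathcal Y=[0,\infty)^2$, $A=[1\ \ {-1}]$, $Q=I$, $q_k=(1,1)$ and $\beta=1$. Every $b_k$ is strictly feasible, and $\|w_k^\star\|=|b_k|$. The optimal multiplier jumps when $b_k$ changes sign.

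Start from $w^0=0$ and $\lambda^0=(1,1)$, and put $s_k=b_1+\dots+b_k$. As long as $|s_k|\le2$, substitution in (5) gives

$$y^k=\tfrac12(b_k,-b_k),\qquad w^k=0,\qquad\lambda^k=(1-s_k/2,\ 1+s_k/2).$$

The error is then $|b_k|$. The choice $b_k=2/\ell$ gives error $2/\ell$ at iteration $\ell$. The choice $s_k=\sin k\omega$, with $\omega$ small, gives $\|d_k-d_{k-1}\|\le\omega^2$ and an error of order $\omega$ on a fixed fraction of all iterations. So $\sqrt\epsilon$ is sharp, and the power $2$ in (11) cannot be lowered.

## VI. Termination Conditions

### A. An Exact Angle Condition

By Theorem 1, the size of the multipliers reflects past data. Their direction can still certify infeasibility of the current QP. Put $r^k=\Pi(w^k-y^k)$, and for $0\le\gamma<1$ consider the test

$$(\lambda^k)^Tr^k>\gamma\,\|\lambda^k\|\,\|r^k\|.\tag{13}$$

Up to strictness, this is the angle condition of [1] with the residual projected on the range space. Define

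$$\bar\chi=\max_S\|A_S^{-1}A\|,\qquad\gamma^\star=\sqrt{1-\bar\chi^{-2}},$$

where $A_S$ ranges over the nonsingular $m\times m$ column submatrices of $A$. The condition number $\bar\chi$ is familiar from linear programming [18]. Part (i) below uses a standard proximity argument, as in [19], and part (iii) shows that the resulting threshold is exact for ADMM.

**Theorem 4.** *The following hold.*

*(i) Let $\gamma\ge\gamma^\star$. If (13) holds at iteration $k$, then the $k$th QP is infeasible, whatever the box, the earlier data and the initial point.*

*(ii) Suppose Assumption 3 holds, and the data are eventually constant and infeasible. Then (13) holds for all large $k$.*

*(iii) Let $\gamma<\gamma^\star$. For every $Q$, $\beta$ and $\ell$, there are a box, constant strictly feasible data and an initial point such that (13) holds for $1\le k\le\ell$. On these iterations $y^k$ and $w^k$ are constant, and $w^k-y^k=r^k$ has any prescribed positive norm.*

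*Proof:* For (i), suppose $x$ is feasible for the $k$th QP, and drop the index $k$. Since $\mathcal Y$ is a box, $\lambda_i(x_i-w_i)\ge0$ for each $i$. By Carathéodory's theorem there is $e$ with $Ae=A(x-w)$, whose nonzero entries have the signs of $x-w$ and correspond to independent columns of $A$. Thus $\lambda^Te\ge0$ and $\Pi e=-r$.

Extend these columns to a nonsingular $A_S$. Then $e_S=A_S^{-1}A\Pi e$, so $\|e\|\le\bar\chi\|r\|$. Since $r^Te=-\|r\|^2$, we get $\|r+\bar\chi^{-2}e\|\le\gamma^\star\|r\|$. Hence

$$\lambda^Tr\le\lambda^T(r+\bar\chi^{-2}e)\le\gamma^\star\|\lambda\|\|r\|,$$

and (13) fails.

For (ii), let $d$ be the final data and put $a=d-\mathbb P_{\mathcal D}(d)$. This is a nonzero vector in the range of $A^T$. Applying (F3) to $T+d$ gives $v^{k+1}-v^k\to a$. Since $w^k$ is bounded by Theorem 2, $\lambda^k/k\to-a$. By (7), $r^k=\Pi(g_k-d)\to-a$. So the angle between $\lambda^k$ and $r^k$ tends to zero.

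For (iii), let $G=A_S^{-1}A$ attain $\bar\chi$. Choose $r$ of the prescribed norm with $G^TGr=\bar\chi^2r$. It lies in the range of $A^T$. Write $r=r'+r''$, where $r'$ is supported on $S$ and $r''$ on its complement. The columns of $G$ indexed by $S$ form the identity, so $Gr=\bar\chi^2r_S$. It follows that

$$A(\bar\chi^2r')=Ar,\qquad\|r'\|=\|r\|/\bar\chi,\qquad (r'')^Tr=\gamma^\star\|r''\|\|r\|,$$

and $r''\ne0$ because $\gamma^\star>0$.

Let $\mathcal Y$ be defined by $r_iy_i\le0$ for $i\in S$ and $r_iy_i\ge0$ for $i\notin S$, and put $b=-Ar$. The point $-\bar\chi^2r'$ is feasible and satisfies the bounds indexed by $S$ strictly. Moving the other coordinates slightly inward, and solving for $y_S$, gives a strictly feasible point.

For $\tau\ge\ell$, set

$$\lambda^k=\tau r''-(\ell-k)r\quad(0\le k\le\ell),\qquad q=\beta\lambda^0+Qr,\qquad w^0=0.$$

Each $-\lambda^k$ lies in $\mathcal N_{\mathcal Y}(0)$, and $Z^T\lambda^k$ is constant. Substitution shows that (5) produces these multipliers, with $y^k=-r$ and $w^k=0$. As $\tau\to\infty$, the cosine between $\lambda^k$ and $r$ tends to $\gamma^\star$ for each $k\le\ell$. So (13) holds for $\tau$ large. ∎

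The largest safe angle is therefore $\arcsin(1/\bar\chi)$. It does not depend on $Q$ or $\beta$, and in MPC it can be fixed offline. Computing $\bar\chi$ is NP-hard in general [20], but any upper bound gives a valid test. For totally unimodular $A$, for instance, $\bar\chi\le\sqrt{mn}$.

### B. Two False Alarms

The rule in [1, (34)] combines four requirements:

- the residual is large;
- the primal steps are relatively small;
- the cosine between $\lambda^k$ and $w^k-y^k$ is at least $1-\epsilon_a$;
- either these two vectors agree in sign, or the second difference of $v^k$ is relatively small.

The instances in Theorem 4(iii) meet all four requirements whenever $1-\epsilon_a<\gamma^\star$. With $\epsilon_a=10^{-3}$, this happens for every $A$ with $\bar\chi\ge23$, such as $A=[1\ \ 25]$. Requiring the conditions on many consecutive iterations does not help.

The projection in (13) is also needed, even when $\bar\chi=1$.

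*Example 3:* Take $A=[0\ \ 1]$, $b=0$, $\mathcal Y=[0,\infty)\times\mathbb R$, $Q=I$, $q=(3,0)$ and $\beta=1$. Start from $w^0=(1,0)$ and $\lambda^0=0$. Then

$$y^1=y^2=(-1,0),\qquad w^1=w^2=0,\qquad\lambda^2=(2,0).$$

At $k=2$ the residual has norm one, the primal steps vanish, the cosine equals one, and the signs agree. The unprojected rule rejects this strictly feasible QP, however small its tolerances. Test (13) does not, because $r^2=0$.

## VII. Conclusion

For bounded time-varying data, the growth of the ADMM iterates is determined up to constants by how far window averages of the QPs are from having a solution. With a positive definite reduced Hessian, this growth is confined to the range-space multipliers, and slowly varying feasible QPs are tracked at a sharp square-root rate. Infeasibility of the current QP is certified by an angle test whose exact threshold depends only on $A$.

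The constants in Theorems 1–3 come from an induction over active sets and may be very large. The analysis does not cover varying matrices or bounds, or warm starts that shift the iterates along the MPC horizon.
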